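# EFFICIENT SYNTHETIC LEARNER: THE LIMITS OF MODEL-FREE INFERENCE ON TREATMENTS OVER TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine learning can be used for valid inference in Synthetic Control studies without a model for the outcomes. We determine how much precision it can deliver. For stationary β-mixing panels we find the exact local asymptotic minimax risk for average treatment effects, together with the power envelope. The result covers realized and expected effects, one treated unit, staggered adoption and policy reversals. It needs no factor model, Markov property or smoothness. One procedure, exponential weighting of arbitrary learners by their long-run variance, is uniformly valid and attains the bound at every process in the model. Predictive accuracy turns out to be the wrong criterion. An ideal period-by-period learner can lose an unbounded factor in variance, and controls that predict the outcome perfectly can be almost useless.

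**Keywords:** Synthetic Control, Semiparametric Efficiency, Staggered Adoption, Mixing Processes.

## 1. Introduction

A few units adopt a policy, and they and their controls are followed for many periods. How accurately can the effect of the policy be learned without modelling the outcomes? Viviano and Bradic (2019) showed that, under stationarity and β-mixing, predictions from arbitrary learners can be used in a valid test. They also reported large gains in power in simulations. This leaves open the question that motivates the use of learners: how large can the gain be, and which procedure obtains all of it?

Consider first one unit, untreated for a fraction $\lambda$ of $T$ periods, with untreated outcome $Y_t(0)$ and controls $X_t$. Define

$$\sigma_*^2=\lim_{L\to\infty}\frac1L\,\mathbb E\operatorname{Var}\Big(\sum_{t=1}^L Y_t(0)\,\Big|\,X_1,\dots,X_L\Big).\tag{1}$$

We prove that this limit exists. We also prove that $\sigma_*^2/\{\lambda(1-\lambda)T\}$ is, to first order, the local minimax mean squared error for the average effect over the post-treatment period. The conditioning window in (1) must grow together with the sum. Conditioning on $X_t$ alone can give too large a value, and conditioning on the entire path of the controls can give too small a value.

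Our main results extend this to treatment schedules with any finite number of regimes. We identify a variance $V(P)$, depending on the law $P$ of the panel, with two properties. First, no estimator or confidence bound improves on it throughout any neighborhood of $P$. Second, a single procedure attains it at every $P$, while remaining valid whichever learners it is given.

The lower bound is the main difficulty. A general mixing process has no tractable likelihood. Stationarity also imposes infinitely many restrictions, since any series observed in two regimes must have the same joint law in both. Cutting time into independent blocks restores a likelihood. However, the best estimator for independent blocks may rely on rare events, and under mixing those events can cluster in time. We resolve this by duality: slightly contaminating the law of a block is equivalent to penalizing the supremum norm of the estimator's influence function. The contamination needed to offset clustering is small enough to keep the process in the original mixing class.

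**1.1. Related work.** Synthetic Control was developed by Abadie et al. (2010). Inference with long pre- and post-treatment periods is studied by Carvalho et al. (2018), Chernozhukov et al. (2018) and Viviano and Bradic (2019). Chernozhukov et al. compare the efficiency of their estimator with that of Difference-in-Differences. Viviano and Bradic, and Chen (2023), bound regret for one-step prediction. Borusyak et al. (2024) find the best linear unbiased estimator under a fixed effects model with spherical errors. To our knowledge, no bound over all procedures was available in the model-free setting.

For independent observations, efficiency bounds are due to Hahn (1998) for treatment effects, and to Robins et al. (1994) and Berrett (2024) for incomplete data. Our closed forms are limits of the analogous expressions for blocks. For time series, see Greenwood and Wefelmeyer (1995) and Carrasco and Florens (2014) on Markov processes, and Komunjer and Vuong (2010) on conditional quantiles.

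The formulation through neighborhoods and the reduction to a finite alphabet follow Chamberlain (1987). The closest lower-bound argument is in the preprint arXiv:2612.30007, which treats moment restriction models through stationary regenerative submodels. Gluing independent cycles is therefore not new here. What our problem requires in addition is the duality argument, control of the mixing coefficients as the cycles lengthen, and the treatment of a random target.

Minimizing an estimated long-run variance is an established way to choose control variates in simulation (Belomestny et al., 2020). The sample splitting and exponential weights in our algorithm come from Viviano and Bradic.

**1.2. Organization.** Section 2 sets out the framework and the algorithm. Section 3 states the results. Section 4 compares prediction with efficiency in two examples, and Section 5 discusses scope. Proofs are in the Supplementary Materials.

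## 2. Methodology

**2.1. Potential outcomes.** Let $W_t$ collect the potential outcomes and covariates that are assumed to be stationary. It has finitely or countably many coordinates, each in $[-1,1]$. A covariate that does not enter the estimand can always be mapped into this range without loss of information.

**Assumption 1.** There are nonrandom disjoint intervals $I_1,\dots,I_K\subset\{1,\dots,T\}$, called regimes, with $K$ fixed, $|I_r|/T\to\lambda_r>0$ and $\sum_r\lambda_r=1$. During $I_r$ we observe a fixed set $O_r$ of coordinates of $W_t$. At the remaining $o(T)$ dates, any set of coordinates may be observed.

The remaining dates accommodate carry-over periods. The estimand is

$$\tau_T=\mathbb E\,c_0(W_t)+\sum_{r=1}^K\frac1{|I_r|}\sum_{t\in I_r}c_r(W_t),\tag{2}$$

where each $c_r$ is a fixed linear combination of finitely many coordinates.

**Assumption 2.** Each coordinate appearing in $c_0$ is observed in some regime. For each $r\ge1$ there is a regime $r'$ such that $O_{r'}$ contains both $O_r$ and the coordinates appearing in $c_r$.

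Two cases are of main interest.

*Realized effects.* Let $W_t$ contain the untreated outcomes and the covariates, and suppose that nobody is treated in regime 1. Take $c_0=0$, and let (2) be a weighted average of the missing untreated outcomes. Assumption 2 holds with $r'=1$. The average effect on the treated is an observed average minus $\tau_T$, so estimating one is the same as estimating the other. Treated outcomes and carry-over are unrestricted. In particular, treated outcomes may be constant and hence uninformative, so lower bounds for $\tau_T$ apply to the effect.

*Expected effects.* Let $W_t$ also contain the long-run treated outcomes. Take $c_r=0$ for $r\ge1$ and, for instance, $c_0=Y_t(1)-Y_t(0)$. Here $r'=r$. Spillovers of known structure are covered by using one coordinate for each unit and exposure level.

If some unit is never treated, $W_t$ may consist of differences from that unit. This permits an arbitrary common trend.

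**2.2. Adjusted estimators.** Fix linear functions $b_r$ of finitely many coordinates in $O_r$ such that $\sum_{r\ge1}b_r=\sum_{r\ge0}c_r$. A function has *window* $w$ if it depends only on $(W_{t-w+1},\dots,W_t)$.

An *adjustment* is an array $g=(g_{rs})_{r,s\le K}$ of bounded measurable functions of finite window such that $g_{rs}=-g_{sr}$ and $g_{rs}$ uses only coordinates in $O_r\cap O_s$. Average $b_r+\sum_sg_{rs}$ over regime $r$, and sum over $r$. By stationarity, the resulting estimator has mean error zero, whatever $g$ is. With one treated unit, it is the usual bias-corrected Synthetic Control estimator.

Write $\sigma_P^2(e)=\sum_{k\in\mathbb Z}\operatorname{Cov}_P(e_0,e_k)$ for the long-run variance of a function $e$ of finite window. Define

$$e_r(g)=b_r-c_r+\sum_s g_{rs},\qquad V_P(g)=\sum_{r=1}^K\frac{\sigma_P^2(e_r(g))}{\lambda_r},\qquad V(P)=\inf_gV_P(g).\tag{3}$$

Two choices of $(b_r)$ differ by an adjustment, so $V(P)$ does not depend on that choice.

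**2.3. Long-run weights.** To estimate $\sigma_P^2(e)$ on a segment of dates, cut the segment into consecutive pairs of blocks of length $\ell$ and discard any remainder. Let $\hat\sigma^2(e)$ be the average over pairs of

$$\frac1{2\ell}\Big(\sum_{\text{first block}}e_t-\sum_{\text{second block}}e_t\Big)^2.\tag{4}$$

> **Algorithm 1: Efficient Synthetic Learner**
>
> **Require:** $p$ learners, segment length $n$, block length $\ell$, window $w$, bound $M\ge1$.
>
> 1. Split each $I_r$ into segments $S_r^1,S_r^2,S_r^3$, each preceded within $I_r$ by a gap of $\lceil T^{2/3}\rceil$ dates. The first two segments have $n$ dates each.
> 2. Train the learners on the segments $S_r^1$. They return adjustments $g^1,\dots,g^p$ with window $w$ and entries bounded by $M$.
> 3. For $i=2,3$, define $\hat V_i(g)=\sum_r(T/|S_r^3|)\,\hat\sigma^2(e_r(g))$, where the $r$th term is computed on $S_{r'}^i$.
> 4. Take weights $\omega_j\propto\exp\{-\ell\log(2p)\,\hat V_2(g^j)\}$ summing to one, and set $\hat g=\sum_j\omega_jg^j$.
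>
> **return** $\displaystyle\hat\tau=\sum_r\frac1{|S_r^3|}\sum_{t\in S_r^3}\Big(b_r+\sum_s\hat g_{rs}\Big)_t$ and $\hat V=\hat V_3(\hat g)$.

**Assumption 3.** The tuning sequences satisfy $M,w\le\log T$ and

$$\delta_T:=M^2\Big(\frac{w^2}{\ell}+\ell^{3/2}\sqrt{\frac{\log(2p)}n}\Big)+\frac nT+\frac1{\log T}\to0 .$$

Such sequences exist, with $M,w\to\infty$, whenever $\log p=o(T)$. For $\alpha\in(0,1/2)$ and $z=\Phi^{-1}(1-\alpha)$, the confidence bounds are

$$\hat\tau^{\pm}=\hat\tau\pm\big(z\hat V^{1/2}+\delta_T^{1/4}\big)/\sqrt T .$$

The term $\delta_T^{1/4}$ protects against a vanishing variance. The one-sided test rejects a hypothesized value of $\tau_T$ that lies below $\hat\tau^-$.

**2.4. Which learners?** Any learners may be used. Call the library *rich* if each adjustment whose entries are polynomials with rational coefficients belongs to it for all large $T$. There are countably many such adjustments. Any library therefore becomes rich after appending a slowly growing list of them, with $M,w\to\infty$. Section 3.3 describes a construction that uses standard regression methods.

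## 3. Theoretical Analysis

Let $\beta_P(k)$ be the total variation distance between the joint law of $(W_t)_{t\le0}$ and $(W_t)_{t\ge k}$ and the product of their laws. Fix $a\ge1$ and $B>1$. The model is

$$\mathcal P=\Big\{P\text{ strictly stationary}:\ \sum_{k\ge1}k^a\beta_P(k)<B\Big\}.$$

The mixing condition of Viviano and Bradic corresponds to $a=2$. Neighborhoods are relative to $\mathcal P$, in the topology of weak convergence of finite-dimensional distributions. Assumptions 1 and 2 hold throughout, and $Z$ is standard normal.

### 3.1. The efficiency bound

**Theorem 3.1.** *Let $P\in\mathcal P$, let $U$ be a neighborhood of $P$, and let $\tilde\tau_T$ be any sequence of statistics. For every bounded Lipschitz function $\psi$,*

$$\liminf_{T\to\infty}\sup_{Q\in U}\mathbb E_Q\,\psi\big(\sqrt T(\tilde\tau_T-\tau_T)\big)\ \ge\ \inf_{x\in\mathbb R}\mathbb E\,\psi\big(x+\sqrt{V(P)}\,Z\big).\tag{5}$$

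*In particular:*

*(a) $\liminf_T\sup_{Q\in U}T\,\mathbb E_Q(\tilde\tau_T-\tau_T)^2\ge V(P)$.*

*(b) Suppose that $V(P)>0$ and that $\tilde\tau_T$ is a lower confidence bound with $\limsup_T\sup_{Q\in U}Q(\tilde\tau_T>\tau_T)\le\alpha$. Then for every $u>0$,*

$$\limsup_T\inf_{Q\in U}Q\big(\tilde\tau_T>\tau_T-u/\sqrt T\big)\le\Phi\big(u/\sqrt{V(P)}-z\big).$$

Part (b) is the power envelope. It bounds the probability of rejecting a value that lies $u/\sqrt T$ below the truth.

### 3.2. Validity and attainment

**Theorem 3.2.** *Under Assumption 3, the following hold uniformly over $P\in\mathcal P$ and over all learners.*

*(a) $T\,\mathbb E_P(\hat\tau-\tau_T)^2\le(1+o(1))\,\mathbb E_P\min_{j\le p}V_P(g^j)+o(1)$.*

*(b) $P(\hat\tau^->\tau_T)\le\alpha+o(1)$ and $P(\hat\tau^+<\tau_T)\le\alpha+o(1)$.*

The learners need not converge. The oracle inequality concerns the error of the effect estimate itself, and it holds for the same weights that give valid inference.

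**Theorem 3.3.** *Under Assumption 3, with a rich library, every $P\in\mathcal P$ satisfies*

$$\inf_{U}\limsup_T\sup_{Q\in U}T\,\mathbb E_Q(\hat\tau-\tau_T)^2=V(P),$$

*where $U$ ranges over the neighborhoods of $P$. If $V(P)>0$, then for every $u>0$,*

$$\sup_U\liminf_T\inf_{Q\in U}Q\big(\hat\tau^->\tau_T-u/\sqrt T\big)=\Phi\big(u/\sqrt{V(P)}-z\big).$$

Thus $V(P)$ is the exact local minimax variance. Neither the bound nor the algorithm depends on $a$ or $B$.

### 3.3. Closed forms

For a function $f$ of one date, write $f^L=\sum_{t=1}^Lf(W_t)$. The *$O$-block* consists of the coordinates $O$ of $W_1,\dots,W_L$.

**Theorem 3.4.** *Let $P\in\mathcal P$. The limits below exist.*

*(a) (Realized effects under staggered adoption.) Let $c_0=0$ and $O_1\supset\dots\supset O_K$. Let $\mathbb E_j$ denote conditional expectation given the $O_j$-block. Put $\Delta_j=\mathbb E_j-\mathbb E_{j+1}$ and $\Lambda_j=\lambda_1+\dots+\lambda_j$. Then*

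$$V(P)=\lim_{L\to\infty}\frac1L\sum_{j=1}^{K-1}\Big\{\sum_{r>j}\frac{\mathbb E(\Delta_jc_r^L)^2}{\lambda_r}+\frac{\mathbb E\big(\Delta_j\sum_{r>j}c_r^L\big)^2}{\Lambda_j}\Big\}.$$

*For one treated unit this equals $\sigma_*^2/\{\lambda(1-\lambda)\}$, with $\sigma_*^2$ as in (1).*

*(b) (Expected effect for one unit.) Suppose that $(X_t,Y_t(0))$ is observed for a fraction $\lambda$ of the periods and $(X_t,Y_t(1))$ for a fraction $1-\lambda$. Let $\tau_T=\mathbb E[Y_t(1)-Y_t(0)]$ and $m_d=\mathbb E[Y(d)^L\mid X_1,\dots,X_L]$. Then*

$$V(P)=\lim_{L\to\infty}\frac1L\Big\{\frac{\mathbb E(Y(0)^L-m_0)^2}{\lambda}+\frac{\mathbb E(Y(1)^L-m_1)^2}{1-\lambda}+\operatorname{Var}(m_1-m_0)\Big\}.$$

The proof shows that efficient adjustments are built from regressions of block totals on blocks of controls. Suppose that, for each fixed $L$, the library eventually contains the plug-in adjustment from a regression method that is consistent in mean square and clipped to the range of its response. Then Theorem 3.2(a) and Lemma A.1(ii) give $\limsup_TT\,\mathbb E_P(\hat\tau-\tau_T)^2\le V(P)$. No rate of convergence is needed.

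## 4. Prediction and Efficiency: Two Examples

Consider the realized effect for one unit. An adjustment $g$ then has variance $\sigma^2(Y(0)-g)/\{\lambda(1-\lambda)\}$.

**4.1. An ideal learner can do harm.** Let $\xi_t,\zeta_t$ be independent fair signs and let $0<\epsilon<1$. Put

$$X_t=\xi_t/4,\qquad Y_t(0)=\big(\xi_t-\xi_{t+1}+\epsilon\,\xi_t\xi_{t+1}+\epsilon^2\zeta_t\big)/4 .$$

This process is 1-dependent, so it belongs to $\mathcal P$. The best predictor of $Y_t(0)$ from all current and past controls is $X_t$. This is also the adjustment targeted by Difference-in-Differences, Synthetic Control and least squares. Since distinct products of signs are orthogonal, we obtain the following values.

| Adjustment | $16\,\sigma^2(Y(0)-g)$ |
|---|---|
| Ideal predictor from current and past controls | $1+\epsilon^2+\epsilon^4$ |
| No controls, or the best linear filter | $\epsilon^2+\epsilon^4$ |
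| Efficient, $g=\epsilon\,\xi_{t-1}\xi_t/4$ | $\epsilon^4$ |

The ratio of each row to the next is unbounded as $\epsilon\to0$.

**4.2. Perfect prediction can be almost useless.** Let $\xi_t$ be i.i.d. on $[-1/2,1/2]$ with finite Fisher information $\mathcal I_\xi$ for location. Put $Y_t(0)=\xi_t$ and $X_t=\xi_t-\xi_{t-1}$. Current and past controls determine the outcome, because

$$\xi_t-\mathbb E\xi_t=\lim_{k\to\infty}\frac1k\sum_{j=1}^k(\xi_t-\xi_{t-j}).$$

However, shifting $\xi_0,\dots,\xi_L$ by $\theta$ shifts $Y(0)^L-\varphi(X_1,\dots,X_L)$ by $L\theta$, for every $\varphi$. By the Cramér–Rao inequality, the variance of this difference is at least $L^2/\{(L+1)\mathcal I_\xi\}$. Hence $\sigma_*^2\ge1/\mathcal I_\xi$. For smoothly truncated Gaussian densities, $1/\mathcal I_\xi$ can be made arbitrarily close in ratio to $\operatorname{Var}\xi_t$, the value obtained with no controls.

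## 5. Discussion

In a long stationary panel, the value of controls is measured by how well they predict long totals of the outcome. Scoring learners by long-run variance recovers all of that value.

The results are first-order statements and require every regime to be long. The schedule is nonrandom, so adoption in response to outcomes is not covered. The lower bound is a minimax statement over neighborhoods, and it does not rule out superefficiency at an individual process. Finally, effects are left unrestricted. Assuming a constant effect or a factor structure defines a smaller model, whose bound can be lower.

# Supplementary Materials

## Appendix A. Proofs of Theorems 3.2, 3.3 and 3.4

### A.1. Definitions and standard facts

Total variation is the supremum over events. Constants $C$ depend only on $B$, the schedule and the functions $b_r,c_r$. Since $\beta_P$ is nonincreasing, $\beta_P(k)\le2B/k^2$ on $\mathcal P$.

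We use three standard facts about intervals of dates that are at least $k$ apart.

1. Bounded functions $f,f'$ of two such intervals satisfy $|\operatorname{Cov}(f,f')|\le2\|f\|_\infty\|f'\|_\infty\beta_P(k)$.
2. The joint law of the data on $j$ such intervals is within $(j-1)\beta_P(k)$ of the product of its marginals.
3. The data on these intervals can be coupled with mutually independent copies, each differing from its original with probability at most $\beta_P(k)$ (Berbee, 1979).

Also, $\sigma_P$ is a seminorm, since it is a limit of normalized standard deviations of partial sums.

### A.2. Auxiliary lemmas

**Lemma A.1.** *Let $P\in\mathcal P$. Let $e$ have window $w$ and satisfy $|e|\le M$. Put $\Sigma_n=\sum_{t=1}^n(e_t-\mathbb Ee_t)$.*

*(i) We have $\sum_k|\operatorname{Cov}(e_0,e_k)|\le CM^2w$, $\ |\operatorname{Var}\Sigma_n-n\sigma^2(e)|\le CM^2w^2$, and $\mathbb E\Sigma_n^4\le CM^4w^2n^2$.*

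*(ii) For fixed $M$ and $w$, $\sigma^2(e)\to0$ as $\operatorname{Var}(e)\to0$.*

*(iii) If $M,w\le C\log n$, then for every smooth $\varphi$,*

$$\big|\mathbb E\varphi(\Sigma_n/\sqrt n)-\mathbb E\varphi(\sigma(e)Z)\big|\le Cn^{-1/7}\max_{0\le j\le3}\|\varphi^{(j)}\|_\infty .$$

*Proof.* The mixing coefficients $\bar\beta(k)$ of $(e_t)$ are at most $1$ for $k<w$ and at most $\beta_P(k-w+1)$ otherwise. Therefore

$$\sum_k\bar\beta(k)\le Cw,\qquad \sum_kk\bar\beta(k)\le Cw^2,\qquad (k+1)^2\bar\beta(k)\le Cw^2 .$$

The first two claims in (i) follow from the covariance inequality. For the third, expand $\Sigma_n^4$ and split each ordered product at its largest gap. This gives

$$\mathbb E\Sigma_n^4\le CM^4\Big\{n^2\Big(\sum_k\bar\beta(k)\Big)^2+n\sum_{k<n}(k+1)^2\bar\beta(k)\Big\}\le CM^4w^2n^2 .$$

Part (ii) follows by dominated convergence from $|\operatorname{Cov}(e_0,e_k)|\le\min\{\operatorname{Var}e,\,2M^2\bar\beta(|k|)\}$.

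For (iii), keep blocks of length $\lfloor n^{2/3}\rfloor$ separated by gaps of length $\lfloor n^{1/3}\rfloor$. The $O(n^{2/3})$ omitted dates contribute $O(Mw^{1/2}n^{-1/6})$ in $L^2$ to $\Sigma_n/\sqrt n$. Making the blocks independent costs $O(n^{-1/3})$ in total variation. Now replace the block sums one at a time by Gaussians with the same variances. By Taylor's theorem and the fourth-moment bound, this costs $O(M^3w^{3/2}n^{-1/6})\|\varphi'''\|_\infty$. The resulting Gaussian has variance $\sigma^2(e)+O(M^2w^2n^{-1/3})$. Every error is of the stated order. □

**Lemma A.2.** *Let $e^1,\dots,e^p$ be fixed functions with window $w\le\ell$, bounded by $M$. On a segment of $n\ge4\ell$ dates,*

$$\mathbb E\max_j|\hat\sigma^2(e^j)-\sigma^2(e^j)|\le CM^2\Big(\frac{w^2}\ell+\ell^{3/2}\sqrt{\frac{\log(2p)}n}\Big).$$

*Proof.* The statistic (4) lies in $[0,2M^2\ell]$. Its mean is

$$\frac{4\operatorname{Var}\Sigma_\ell-\operatorname{Var}\Sigma_{2\ell}}{2\ell}=\sigma^2(e)+O(M^2w^2/\ell).$$

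Treat odd and even pairs separately. The data used by pairs of the same parity are at least $\ell$ dates apart. Coupling them with independent copies changes the expected maximum by at most $2M^2\ell\,\beta_P(\ell)\le CM^2/\ell$. For the independent copies, Hoeffding's maximal inequality gives the bound $CM^2\ell\sqrt{\ell\log(2p)/n}$. □

**Lemma A.3.** *If $f$ is bounded and has window $L$, then for every integer $q\ge1$,*

$$\sigma_P^2(f)\le(L+q)\Big\{\operatorname{Var}_Pf+4\|f\|_\infty^2\sum_{j\ge1}\beta_P(jq)\Big\}.$$

*Proof.* Split $k(L+q)$ consecutive dates into $L+q$ arithmetic progressions with step $L+q$. Terms that are $j$ steps apart in a progression have windows at least $jq$ dates apart. So each progression sum has variance at most $k$ times the expression in braces. Add the standard deviations, square, divide by $k(L+q)$, and let $k\to\infty$. □

A *block adjustment* $\gamma$ is an adjustment with window $L$, evaluated on $(W_1,\dots,W_L)$. Define

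$$R_r(\gamma)=b_r^L-c_r^L+\sum_s\gamma_{rs}.$$

The partial sums of a bounded sequence and of its moving average differ by a bounded amount. Hence $\sigma^2(e_r(\gamma/L))=\sigma^2(R_r(\gamma))/L^2$. Lemma A.3 then gives, for all constants $x_r$,

$$V(P)\le V_P(\gamma/L)\le\frac{L+q}{L^2}\sum_r\frac1{\lambda_r}\Big\{\mathbb E_P(R_r(\gamma)-x_r)^2+4\|R_r(\gamma)-x_r\|_\infty^2\sum_{j\ge1}\beta_P(jq)\Big\}.\tag{6}$$

### A.3. Proof of Theorem 3.2

Let $V_T(g)=\sum_r(T/|S_r^3|)\,\sigma_P^2(e_r(g))$. Then $V_T(g)=(1+o(1))V_P(g)$, uniformly in $g$ and $P$.

Since $\sum_re_r(g)=c_0$, we can write $\sqrt T(\hat\tau-\tau_T)=Z_T+\xi_T$, where

$$Z_T=\sqrt T\Big\{\sum_r\operatorname*{avg}_{S_r^3}e_r(\hat g)-\mathbb Ec_0\Big\},\qquad\xi_T=\sqrt T\sum_r\Big(\operatorname*{avg}_{S_r^3}c_r-\operatorname*{avg}_{I_r}c_r\Big).$$

In the $r$th difference of averages, the weights sum to zero and their squares sum to $1/|S_r^3|-1/|I_r|$. Lemma A.1(i) gives $\mathbb E\xi_T^2\le C(n+T^{2/3})/T\le C\delta_T$.

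The $3K$ segments, extended to include their windows, are at least $T^{2/3}/2$ dates apart for large $T$. Their joint law is within $CT^{-4/3}$ of a product law. Also $Z_T^2\le CTM^2$ and $V_P(g^j)\le CM^2w$. At a cost of $o(1)$ in both claims, we may therefore treat the segments as independent when analyzing $Z_T$, $\hat g$ and $\hat V$.

Let $\Gamma=\max_j|\hat V_2(g^j)-V_T(g^j)|$. Conditioning on the trained learners, Lemma A.2 gives $\mathbb E\Gamma\le C\delta_T$. Exponential weights minimize the weighted score minus the entropy divided by $\ell\log(2p)$. Consequently

$$\sum_j\omega_j\hat V_2(g^j)\le\min_j\hat V_2(g^j)+1/\ell .$$

By convexity of $V_T$,

$$V_T(\hat g)\le\min_jV_T(g^j)+2\Gamma+1/\ell .\tag{7}$$

Given $\hat g$, the variable $Z_T$ is a sum of $K$ independent centered terms. Its variance is $V_T(\hat g)+O(M^2w^2/T)$. Together with (7) and the bound on $\xi_T$, this proves (a).

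For (b), put $s=V_T(\hat g)^{1/2}$ and $\epsilon=\delta_T^{1/4}$. Lemma A.2 with one function gives $\mathbb E|\hat V-s^2|\le C\delta_T$. By Markov's inequality, both $|\xi_T|$ and $z|\hat V^{1/2}-s|$ are at most $\epsilon/3$ with probability $1-o(1)$.

Apply Lemma A.1(iii) to each term of $Z_T$, using smooth step functions of width $\epsilon/3$. Since $\epsilon\ge(\log T)^{-1/4}$, we obtain, uniformly in $x$,

$$\Pr(sZ>x+\epsilon/3\mid\hat g)-o(1)\le \Pr(Z_T>x\mid\hat g)\le\Pr(sZ>x-\epsilon/3\mid\hat g)+o(1),$$

with $Z$ independent of $\hat g$. It follows that

$$P(\hat\tau^->\tau_T)\le \Pr(Z_T>zs+\epsilon/3)+o(1)\le\alpha+o(1).$$

The upper confidence bound is symmetric. For later use, the same inequalities give

$$P\big(\hat\tau^->\tau_T-u/\sqrt T\big)\ge\Pr\{s(Z-z)>-u+2\epsilon\}-o(1).\tag{8}$$

□

### A.4. Proof of Theorem 3.3

Fix $\eta>0$. By Lusin's theorem and the Stone–Weierstrass theorem, each entry of an adjustment is an $L^2(P)$ limit of uniformly bounded rational polynomials in the same coordinates. By Lemma A.1(ii), some polynomial adjustment $g$ satisfies $V_P(g)<V(P)+\eta$.

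The map $Q\mapsto V_Q(g)$ is continuous on $\mathcal P$. Indeed, each autocovariance is weakly continuous, and the tails of the covariance series are uniformly small. Hence $V_Q(g)<V(P)+\eta$ on some neighborhood $U$ of $P$.

The library contains $g$ for large $T$. Theorem 3.2(a) then bounds the limiting risk on $U$ by $V(P)+\eta$. By (7), $s^2\le V(P)+2\eta$ with probability tending to one, uniformly on $U$. So (8) bounds the limiting power below by $\Phi(u/\sqrt{V(P)+2\eta}-z)$.

Let $\eta\to0$. The reverse inequalities are Theorem 3.1, which is proved independently in Appendix B. □

### A.5. Proof of Theorem 3.4

Define

$$v_L=\frac1L\inf_\gamma\sum_r\lambda_r^{-1}\operatorname{Var}_PR_r(\gamma).$$

For an adjustment $g$ with window $w$, the choice $\gamma=\sum_{t=w}^Lg_t$ shows that $\limsup_Lv_L\le V_P(g)$. Hence $\limsup_Lv_L\le V(P)$.

Suppose that the infimum is attained by some $\gamma_L$ with supremum norm $O(L)$. Apply (6) with $q=\lceil L^{3/4}\rceil$ and $x_r=\mathbb ER_r(\gamma_L)$. This gives

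$$V(P)\le V_P(\gamma_L/L)\le(1+o(1))v_L+O(L^{-1/2}).$$

So both $v_L$ and $V_P(\gamma_L/L)$ converge to $V(P)$. It remains to solve the block problem in each case.

(a) By Assumption 2, we may take $b_r=0$ for $r>1$. The functions $\varphi_r=b_r^L+\sum_s\gamma_{rs}$ then range over all bounded functions of the $O_r$-blocks with $\sum_r\varphi_r=\sum_rc_r^L$.

Put $\mathbb E_{K+1}=\mathbb E$. By orthogonality,

$$\operatorname{Var}(\varphi_r-c_r^L)=\sum_{j=1}^K\mathbb Ey_{rj}^2,\qquad y_{rj}=\Delta_j(\varphi_r-c_r^L).$$

For $r>j$ we have $y_{rj}=-\Delta_jc_r^L$. The constraint therefore gives $\sum_{r\le j}y_{rj}=\Delta_j\sum_{r>j}c_r^L$. By the Cauchy–Schwarz inequality,

$$\sum_{r\le j}\frac{\mathbb Ey_{rj}^2}{\lambda_r}\ge\frac1{\Lambda_j}\mathbb E\Big(\Delta_j\sum_{r>j}c_r^L\Big)^2 .$$

Equality holds for every $j$ at

$$\varphi_r=\mathbb E_rc_r^L+\sum_{j=r}^{K-1}\frac{\lambda_r}{\Lambda_j}\,\Delta_j\sum_{s>j}c_s^L .$$

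These functions have the required sum and are $O(L)$. They correspond to $\gamma_{r1}=-\gamma_{1r}=\varphi_r$ for $r>1$, with all other entries zero.

(b) The block objective is

$$\frac{\operatorname{Var}(Y(0)^L-\gamma)}{\lambda}+\frac{\operatorname{Var}(Y(1)^L-\gamma)}{1-\lambda},$$

where $\gamma$ is a function of $X_1,\dots,X_L$. Conditioning on these variables and completing the square gives the minimizer $\gamma=(1-\lambda)m_0+\lambda m_1$. It is bounded by $L$ and yields the stated value. □

## Appendix B. Proof of Theorem 3.1

### B.1. Definitions and reduction to a finite alphabet

Round the first $k$ coordinates of $W_t$ to multiples of $1/k$, and set the others to zero. Call the resulting law $P^k$. Its mixing coefficients are no larger than those of $P$, and $P^k\to P$ as $k\to\infty$.

Composing an adjustment with this coordinatewise map gives another adjustment. For large $k$, rounding changes $b_r-c_r$ by at most $C/k$. Lemma A.1(i) and the triangle inequality therefore give

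$$\sqrt{V(P)}\le\sqrt{V(P^k)}+C/k .$$

The function $v\mapsto\inf_x\mathbb E\psi(x+\sqrt vZ)$ is continuous and nondecreasing. So it suffices to prove (5) when $W_t$ takes values in a finite product alphabet $\mathcal A$ containing the zero vector.

Let $F_L$ be the law of $(W_1,\dots,W_L)$ under $P$. For any law $G$ on $\mathcal A^L$, define

$$J(G)=\min_{\gamma,x}\sum_r\lambda_r^{-1}\,\mathbb E_G(R_r(\gamma)-x_r)^2 .$$

This is a finite-dimensional least squares problem. Below, conditioning on $O_r$ means conditioning on the $O_r$-block.

### B.2. Auxiliary lemmas

**Lemma B.1 (Contamination).** *Suppose that $0<\kappa<1$ and $\kappa\ge4K\sum_{j\ge1}\beta_P(jq)$. Then there is a law $G$ with full support on $\mathcal A^L$, within $\kappa$ of $F_L$ in total variation, such that*

$$J(G)\ge(1-\kappa)^2\frac{L^2}{L+q}V(P).$$

*Proof.* Write $H_{\gamma,x}=\sum_r\lambda_r^{-1}(R_r(\gamma)-x_r)^2$. The integral of $H_{\gamma,x}$ against $(1-\kappa)F_L+\kappa\nu$ is continuous and convex in $(\gamma,x)$. It is affine in $\nu$, which ranges over the compact simplex of laws on $\mathcal A^L$. Under these conditions, Sion's (1958) minimax theorem allows us to exchange the maximum and the infimum:

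$$\max_\nu J\big((1-\kappa)F_L+\kappa\nu\big)=\inf_{\gamma,x}\Big\{(1-\kappa)\mathbb E_PH_{\gamma,x}+\kappa\max_{\mathcal A^L}H_{\gamma,x}\Big\}.$$

Now

$$\max_{\mathcal A^L} H_{\gamma,x}\ge \frac1K\sum_r\lambda_r^{-1}\|R_r(\gamma)-x_r\|_\infty^2 .$$

By (6) and the condition on $\kappa$, the infimum is at least $(1-\kappa)L^2V(P)/(L+q)$.

Finally, replace a maximizing $\nu$ by its mixture with the uniform law, giving the latter weight $\kappa$. The resulting $G$ has full support. It dominates $(1-\kappa)$ times the previous mixture, so $J$ loses at most a further factor $1-\kappa$. □

**Lemma B.2 (Least favorable direction).** *Let $G$ have full support, with marginal $G_r$ on the $O_r$-block. There are a signed measure $\mu$ and functions $h_r$ such that, for small $|\theta|$, $G_\theta=G+\theta\mu$ is a law with marginals $(1+\theta h_r)G_r$. The quantities*

$$i(G)=\sum_r\lambda_r\mathbb E_Gh_r^2,\qquad s(G)=\sum_r\lambda_r^{-1}\mathbb E_G\operatorname{Var}_G(c_r^L\mid O_r)$$

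*satisfy $i(G)+s(G)=J(G)$ and*

$$\frac{d}{d\theta}\Big\{\mathbb E_{G_\theta}c_0^L+\sum_{r\ge1}\mathbb E_G\,\mathbb E_{G_\theta}[c_r^L\mid O_r]\Big\}\Big|_{\theta=0}=i(G).\tag{9}$$

*Proof.* Let $(\gamma,x)$ attain $J(G)$. Put $\bar R_r=R_r(\gamma)-x_r$ and $h_r=\mathbb E_G[\bar R_r\mid O_r]/\lambda_r$. The only part of $\bar R_r$ that need not be a function of the $O_r$-block is $-c_r^L$. So Pythagoras' theorem gives $J(G)=i(G)+s(G)$.

The first-order conditions are

$$\mathbb E_Gh_r=0,\qquad\mathbb E_G[h_r-h_s\mid O_r\cap O_s]=0 .$$

Thus the signed measures $\mu_r=h_rG_r$ have mass zero and agree on overlaps.

Such a family always has a joint signed extension (compare Abramsky and Brandenburger, 2011). To construct one, take a nonempty $A\subset\{1,\dots,K\}$. Let $\mu_A$ be the common marginal of $(\mu_r)_{r\in A}$ on $\bigcap_{r\in A}O_r$, with all other coordinates set to zero. Put

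$$\mu=\sum_{A\neq\emptyset}(-1)^{|A|-1}\mu_A .$$

In the $O_r$-marginal of $\mu$, the terms $A$ and $A\cup\{r\}$ cancel whenever $r\notin A$. Only $\mu_r$ remains. Since $\mu$ has mass zero and $G$ has full support, $G_\theta$ is a law for small $|\theta|$.

Differentiate the identity

$$\mathbb E_{G_\theta}c_r^L=\mathbb E_G\big\{(1+\theta h_r)\,\mathbb E_{G_\theta}[c_r^L\mid O_r]\big\}.$$

This shows that the left side of (9) equals

$$\int\sum_{r\ge0}c_r^L\,d\mu-\sum_{r\ge1}\mathbb E_G[h_rc_r^L].$$

We have $\sum_{r\ge0}c_r^L=\sum_{r\ge1}(b_r^L+\sum_s\gamma_{rs})$, and the $r$th summand on the right is a function of the $O_r$-block. The last display therefore equals $\sum_r\mathbb E_G[h_r\bar R_r]=i(G)$. □

**Lemma B.3 (Gluing).** *Let $H_L$ be laws on $\mathcal A^L$ within $\kappa'$ of $F_L$, with $H_L=F_L$ for $L>L_+$. Let $(\chi_t)_{t\in\mathbb Z}$ be i.i.d. Bernoulli$(\rho)$, and start a new cycle at each date with $\chi_t=1$. Given $\chi$, fill the cycles independently, using $H_L$ for a cycle of length $L$. The resulting law $Q$ of $(W_t)$ is stationary and has the following properties.*

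*(i) $\mathbb E_Qf(W_0)=\sum_Lp_L\mathbb E_{H_L}f^L$, where $p_L=\rho^2(1-\rho)^{L-1}$.*

*(ii) The law of $(W_1,\dots,W_j)$ under $Q$ is within $j\rho+\kappa'$ of $F_j$.*

*(iii) $\beta_Q(k)\le\beta_P(k)+3\kappa'(1+\rho k)\mathbf 1\{k\le2L_+\}$.*

*Proof.* The construction is invariant under shifts. A given date occupies a specified position in a cycle of length $L$ with probability $p_L$, which proves (i). The dates $1,\dots,j$ lie in one cycle except with probability at most $j\rho$, which proves (ii).

For (iii), call $(W_t)_{t\le0}$ the past and $(W_t)_{t\ge k}$ the future. We use the following observation. Suppose that, given $\chi$, their joint law is within $\beta_P(k)$ of the product of their conditional laws. Suppose also that these two conditional laws depend on fixed disjoint sets of the variables $\chi_t$. Then the product of the conditional laws averages to the product of the marginal laws. So the unconditional mixing coefficient is at most $\beta_P(k)$.

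Let $k>2L_+$. The conditional law of the past depends only on $(\chi_t)_{t\le L_+}$, and that of the future only on $(\chi_t)_{t>k-L_+}$. If $0$ and $k$ lie in different cycles, past and future are conditionally independent. Otherwise their common cycle is longer than $L_+$ and is filled from $P$. The observation applies.

Let $k\le2L_+$. Modify the construction by filling every cycle that meets $\{0,\dots,k\}$ from $P$. The expected number of these cycles is $1+\rho k$. The law therefore changes by at most $\kappa'(1+\rho k)$, and the mixing coefficient between past and future changes by at most three times that amount. After the modification, stationarity of $P$ implies that the two conditional laws depend only on $(\chi_t)_{t\le0}$ and $(\chi_t)_{t>k}$, respectively. The observation applies again. □

### B.3. Proof of the theorem

*Step 1: A submodel inside $U$.* Fix $\epsilon\in(0,1)$. For a large integer $N$, set

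$$\rho=\frac1N,\qquad\mathcal L=\{L:\epsilon N\le L\le N/\epsilon\},\qquad q=\lceil\epsilon^2N\rceil,\qquad\kappa=4K\sum_{j\ge1}\beta_P(jq)+N^{-a-2}.$$

Since $\beta_P$ is nonincreasing and $\sum_kk^a\beta_P(k)<\infty$, we have $k^{a+1}\beta_P(k)\to0$. Hence

$$\kappa N^{a+1}\to0\quad\text{as }N\to\infty.\tag{10}$$

For $L\in\mathcal L$, take $G_L$ from Lemma B.1 and $G_{L,\theta}$ from Lemma B.2. Choose $\theta_0>0$, depending on $N$, so that each $G_{L,\theta}$ is a law within $2\kappa$ of $F_L$ for $|\theta|\le\theta_0$. Glue these laws by Lemma B.3, using $F_L$ for $L\notin\mathcal L$. Call the result $Q_\theta$.

By Lemma B.3(iii),

$$\sum_kk^a\beta_{Q_\theta}(k)\le\sum_kk^a\beta_P(k)+6\kappa(1+2/\epsilon)(2N/\epsilon)^{a+1}.$$

By (10), the right side is less than $B$ for large $N$. Lemma B.3(ii) then gives $Q_\theta\in U$ for large $N$ and all $|\theta|\le\theta_0$.

Define

$$\mathcal I=\sum_{L\in\mathcal L}p_L\,i(G_L),\qquad\mathcal S=\sum_{L\in\mathcal L}p_L\,s(G_L).$$

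Lemmas B.1 and B.2 give

$$\liminf_{N\to\infty}(\mathcal I+\mathcal S)\ge\frac{V(P)}{1+\epsilon}\int_\epsilon^{1/\epsilon}xe^{-x}\,dx .$$

The right side tends to $V(P)$ as $\epsilon\to0$. It therefore suffices to fix $\epsilon$ and a large $N$, and to prove (5) with $\mathcal I+\mathcal S$ in place of $V(P)$.

*Step 2: A more informative experiment.* Call a cycle *regular* if its length is in $\mathcal L$ and it lies inside a single regime. Give the statistician the enlarged data $\mathcal D$, consisting of:

- the sequence $\chi$;
- the $O_r$-coordinates of each regular cycle in $I_r$;
- all coordinates of every other cycle that meets $\{1,\dots,T\}$.

The original data are a function of $\mathcal D$. The law of $\chi$ does not depend on $\theta$, and neither does the law of a cycle whose length is outside $\mathcal L$.

For $L\in\mathcal L$, the regime $I_r$ contains $(\lambda_rp_L+o_p(1))T$ regular cycles of length $L$. Only $o(T)$ cycles meet $\{1,\dots,T\}$ without lying in a single regime. Given $\chi$, the informative cycles are independent draws from finitely many smooth multinomial families with positive cell probabilities.

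Fix $A>0$ and put $\theta=u/\sqrt T$. Taylor expansion, the law of large numbers and the central limit theorem give the following under $Q_0$, uniformly over $|u|\le A$:

$$\log\frac{dQ_\theta}{dQ_0}(\mathcal D)=u\,\Xi_T-\tfrac12u^2\mathcal I+o_p(1),\qquad\Xi_T\rightsquigarrow\mathcal N(0,\mathcal I),\tag{11}$$

$$\sqrt T\big(\mathbb E_\theta[\tau_T\mid\mathcal D]-\mathbb E_0[\tau_T\mid\mathcal D]\big)=u\,\mathcal I+o_p(1),\tag{12}$$

$$T\operatorname{Var}_\theta(\tau_T\mid\mathcal D)=\mathcal S+o_p(1).\tag{13}$$

In (11), $\Xi_T$ is $T^{-1/2}$ times the sum of the scores $h_r$ over regular cycles. For (12) and (13), note that the only unknown part of the sample averages in (2) is the sum of $c_r^L/|I_r|$ over regular cycles. Then (12) follows from (9) and Lemma B.3(i), and (13) from the definition of $s(G_L)$.

Given $\mathcal D$ and $\theta$, the variable $\sqrt T(\tau_T-\mathbb E_\theta[\tau_T\mid\mathcal D])$ is a sum of independent centered terms of size $O(T^{-1/2})$. By (13) and Lindeberg's theorem, its conditional law is within $o_p(1)$ of $\mathcal N(0,\mathcal S)$ in bounded Lipschitz distance.

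*Step 3: The posterior of the estimand.* Give $u$ the uniform prior on $[-A,A]$. By (11) and Le Cam's first lemma (van der Vaart, 1998, Chapter 6), the resulting law of $\mathcal D$ is contiguous to its law under $Q_0$. The remainders in Step 2 therefore stay negligible under the prior.

Suppose that $\mathcal I>0$. By (11), the posterior of $u$ is within $o_p(1)$ in total variation of $\mathcal N(\Xi_T/\mathcal I,1/\mathcal I)$ conditioned on $[-A,A]$. By Le Cam's third lemma, $\Xi_T/\mathcal I-u\rightsquigarrow\mathcal N(0,1/\mathcal I)$ under each $u$. So the expected mass removed by conditioning on $[-A,A]$ converges to a number $\eta(A)$, and $\eta(A)\to0$ as $A\to\infty$.

Combine this with (12) and the conditional normality from Step 2. The posterior of $\sqrt T\tau_T$ is a data-dependent translate of $\mathcal N(0,\mathcal I+\mathcal S)$, up to an expected bounded Lipschitz error of at most $2\eta(A)+o(1)$. If $\mathcal I=0$, the same conclusion follows directly from Step 2, with $\eta(A)=0$.

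Every statistic therefore has Bayes risk at least

$$\inf_x\mathbb E\,\psi\big(x+\sqrt{\mathcal I+\mathcal S}\,Z\big)-C_\psi\,\eta(A)-o(1).$$

For large $T$ the prior is supported on laws in $U$, so the supremum risk over $U$ is at least the Bayes risk. Letting $T\to\infty$ and then $A\to\infty$ proves (5).

*Step 4: Parts (a) and (b).* For (a), take $\psi(x)=\min(x^2,m)$. The infimum in (5) is attained at $x=0$, because the normal density is symmetric and unimodal. Let $m\to\infty$.

For (b), write $v=V(P)$, let $\phi$ be the standard normal density, and take

$$\psi(x)=k\,\mathbf 1\{x>0\}+\mathbf 1\{x<-u\},\qquad k=\frac{\phi(u/\sqrt v-z)}{\phi(z)}.$$

Inequality (5) extends to this $\psi$ by Lipschitz approximation from below. The approximation error on the right side tends to zero uniformly in $x$, because $v>0$.

Differentiation shows that $\mathbb E\psi(x+\sqrt vZ)$ is minimized at $x=-z\sqrt v$. Its value there is $k\alpha+1-\Phi(u/\sqrt v-z)$. By the coverage assumption, the first term of $\psi$ contributes at most $k\alpha+o(1)$ to the left side of (5). Hence

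$$\liminf_T\sup_{Q\in U}Q\big(\tilde\tau_T<\tau_T-u/\sqrt T\big)\ge1-\Phi(u/\sqrt v-z),$$

which proves (b). □
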